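# The exact detection boundary for testing constant against state-dependent volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** One path of $dZ_t=\sigma(t,Z_t)dW_t$ is observed at the times $k/n$, and we test whether $\sigma$ is constant. If $\log\sigma^2$ is Hölder of order $\beta$ in time and $\gamma$ in space, the minimax separation rate along the path is $(\log n/n)^{s/(2s+1)}$, where $1/s=1/\beta+(1/\gamma-1/(2\beta))_+$. For $\beta,\gamma\le1$ we determine the exact detection boundary. It is an explicit random curve built from the occupation measure of the path, and for $\gamma\le2\beta$ no deterministic multiple of the rate can replace it. The critical signal energy drops by a factor of two when $1/\gamma>2+1/(2\beta)$. There the hardest alternatives are narrower than one increment, and they are detected by counting observations. A single test, valid in finite samples and free of smoothness parameters, is optimal in all these cases.

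**Keywords:** Infill asymptotics, local time, local volatility, multiscale test, sharp adaptivity.

## 1 Introduction

We observe $Z_0,Z_{1/n},\dots,Z_1$ from the local volatility model
$$dZ_t=\sigma(t,Z_t)\,dW_t,\qquad Z_0=z_0,\quad t\in[0,1],\tag{1.1}$$
where $W$ is a Brownian motion, and consider the problem
$$H_0:\ \sigma\text{ is constant}\qquad\text{versus}\qquad H_1:\ t\mapsto\sigma(t,Z_t)\text{ is not constant}.$$

For volatility that depends on time only, Brutsche and Riepl (2026) found the minimax rate in supremum norm and, for Hölder exponents $\beta\le1$, the exact constant. Their test follows Dümbgen and Spokoiny (2001) and attains the constant when $\beta$ is known. They name (1.1) as an open problem, and point out that it needs a new minimax formulation because detectability depends on how the path occupies the state space. We give such a formulation and solve the resulting problem.

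Goodness-of-fit tests in (1.1) were developed by Dette and von Lieres und Wilkau (2003) and Dette and Podolskij (2008), among others. The closest result on power is that of Bull (2017). He detects semimartingale deviations of order larger than $n^{-1/4}(\log n)^{1/2}$ in supremum norm, and we adopt his device of treating the alternative as an event. Estimation of a time-homogeneous coefficient $\sigma(x)$ was studied by Florens-Zmirou (1993), Hoffmann (1999), Chorowski (2018) and Ella-Mintsa (2025). In those works the spatial bandwidth is much larger than one increment.

There are three main findings.

1. **The rate.** Dependence on the state costs nothing in the rate if $\gamma\ge2\beta$. For $\gamma<2\beta$ the rate is governed by Brownian local time. For Lipschitz volatility it is $(\log n/n)^{2/7}$.
2. **The boundary.** For $\beta,\gamma\le1$ there is an explicit random curve $r_n(t)$ such that deviations above $(1+\varepsilon)r_n(t)$ can be detected uniformly, while deviations above $(1-\varepsilon)r_n(t)$ cannot. If $\gamma>2\beta$, this curve reduces to the constant of Brutsche and Riepl, which we attain without knowing $\beta$. If $\gamma\le2\beta$, no deterministic sharp constant exists.
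3. **A second transition.** At $1/\gamma=2+1/(2\beta)$ the formula for the rate does not change, but the constant in the boundary is halved.

Section 2 constructs and calibrates the test. Section 3 defines the boundary and states the lower and upper bounds, each followed by an outline of its proof. Section 4 gives examples, and Section 5 contains the proofs.

## 2 A multiscale test in time and space

Write $v=\sigma^2$, $t_k=k/n$, $X_k=Z_{t_k}$ and $Y_k=n(X_k-X_{k-1})^2$. The law of (1.1) is $\mathbb P_\sigma$.

To motivate the statistic, compare $v=1$ with $v=e^f$ for a small function $f$. If $f$ varies slowly on the spatial scale $n^{-1/2}$, the likelihood ratio of step $k$ is close to $1+\frac12f(t_{k-1},X_{k-1})(Y_k-1)$. If $f$ lives on a strip much narrower than $n^{-1/2}$, it is close to $1-f(t_k,X_k)$, because the transition density contains the factor $1/v$ at the terminal point. This factor is familiar from oscillating Brownian motion; see Lejay and Pigato (2018) and Brutsche and Rohde (2025). Both expansions are proved in Section 5.2. The information per observation is $f^2/2$ in the first case and $f^2$ in the second.

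One statistic covers both cases. Let $U$ be the function with Fourier transform
$$\hat U(z)=\frac2{z^2}-\frac1{e^{z^2/2}-1}.$$
Since $\hat U$ is smooth and $\hat U,\hat U''$ are integrable, $|U(x)|\le C/(1+x^2)$. For a variance level $\vartheta>0$ let $U_\vartheta(x)=\sqrt{n/\vartheta}\,U(x\sqrt{n/\vartheta})$. For a step function $g(t,x)$ put $g_k=g(t_k,\cdot)$ and
$$B_k(g)=2n\int_{X_{k-1}}^{X_k}g_k(z)(X_k-z)\,dz,$$
$$\xi_k(g,\vartheta)=\frac{B_k(g)}{\vartheta}-g_k(X_k)+(U_\vartheta*g_k)(X_k)-(U_\vartheta*g_k)(X_{k-1}).\tag{2.1}$$
For wide $g$ this is close to $g_k(X_{k-1})(Y_k/\vartheta-1)$, and for narrow $g$ it is close to $-g_k(X_k)$. The last two terms make $\xi_k$ an exact martingale difference when $v\equiv\vartheta$. Our local statistic is
$$\Psi_n(g,\vartheta)=\log\prod_{k=1}^n\big(1+\xi_k(g,\vartheta)\big)_+ .$$

We scan over step functions placed near the path. Let $m\in\mathbb N$ and $i,j,p\in\{0,\dots,\lfloor\log_2n\rfloor\}$ satisfy
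$$m2^{-p}\le(C_U+2\log n)^{-1},\qquad C_U=1+2\|U\|_{L^1}.$$
An element of $\mathcal G_{m,i,j,p}$ is labelled by

- a start $k_0\in2^i\mathbb N_0$ with $k_0<n$,
- an offset $l\in\mathbb Z$ with $|l|\le\lceil2^j\sqrt{2^i/n}\,\rceil\log n$,
- an $m\times m$ array with entries in $2^{-p}\{-m,\dots,m\}$.

The array gives the values of $g$ on $m\times m$ adjacent cells, and $g$ vanishes elsewhere. The time cells are left-open, have length $2^i/n$ and begin at $t_{k_0}$. The space cells have length $2^{-j}$ and begin at $2^{-j}(\lfloor2^jX_{k_0}\rfloor+l)$. Thus $g$ is predictable. Let $\mathcal G_n$ be the union of these families and set
$$\operatorname{pen}(g)=\log\#\mathcal G_{m,i,j,p}+3\log(1+\log_2n)+m\log2 .$$
Then $\sum_ge^{-\operatorname{pen}(g)}\le1$. Finally, for $\alpha\in(0,1)$ let
$$\hat C_n=\Big\{\vartheta>0:\max_{k\le n}\Big|\sum_{i\le k}(Y_i/\vartheta-1)\Big|\le2\sqrt{n/\alpha}\Big\},$$
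$$T_n=\mathbf 1\Big\{\max_{g\in\mathcal G_n}\big(\Psi_n(g,\vartheta)-\operatorname{pen}(g)\big)\ge\log\frac{2e}{\alpha}\ \text{ for all }\vartheta\in\hat C_n\Big\}.\tag{2.2}$$
In particular, $T_n$ rejects if $\hat C_n$ is empty.

**Theorem 2.1 (Calibration).** *For every $n\ge2$ and every constant $\sigma>0$ we have $\mathbb P_\sigma(T_n=1)\le\alpha$.*

The construction uses several known devices. Scale-dependent penalties come from Dümbgen and Spokoiny (2001), and scans over a dictionary of shapes appear in Sharpnack (2018). The product is a test martingale as in Ramdas et al. (2023). The nuisance parameter is removed as in Berger and Boos (1994).

## 3 Minimax optimality and the exact boundary

### 3.1 Measuring deviations along the path

Let $\mathcal H(\beta,L)$ be the usual Hölder class. That is, with $m$ the largest integer strictly below $\beta$, the $m$th derivative is Hölder of order $\beta-m$ with constant $L$. For $\beta,\gamma,L_1,L_2>0$ and $K>1$, let $\Sigma$ be the set of all $\sigma:[0,1]\times\mathbb R\to(0,\infty)$ with
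$$K^{-1}\le v\le K,\qquad\log v(\cdot,x)\in\mathcal H(\beta,L_1),\qquad\log v(t,\cdot)\in\mathcal H(\gamma,L_2)$$
for all $t,x$. For $\sigma\in\Sigma$, equation (1.1) has a weak solution that is unique in law and strong Markov (Stroock and Varadhan, 1979). If $\beta,\gamma\le1$, the smoothness condition says that $\log v$ is 1-Lipschitz for the metric
$$d\big((t,x),(t',x')\big)=L_1|t-t'|^\beta+L_2|x-x'|^\gamma .$$

We evaluate the relative deviation of Brutsche and Riepl along the path:
$$D_\sigma(t)=\Big|\frac{v(t,Z_t)}{V}-1\Big|,\qquad V=\int_0^1v(u,Z_u)\,du .$$
Define
$$\frac1s=\frac1\beta+\Big(\frac1\gamma-\frac1{2\beta}\Big)_+,\qquad\rho_n=\Big(\frac{\log n}n\Big)^{s/(2s+1)},$$
$$\omega=\begin{cases}2,&1/\gamma\le2+1/(2\beta),\\1,&1/\gamma>2+1/(2\beta),\end{cases}\qquad\kappa=\frac{2\omega}{2s+1}.$$

Let $\beta,\gamma\le1$. To first order, a deviation of size $a$ at time $t$ forces the path to collect at least the energy
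$$I_n(t,a)=n\int_0^1\big(a-L_1|u-t|^\beta-L_2|Z_u-Z_t|^\gamma\big)_+^2\,du .$$
This is continuous and strictly increasing in $a$. The *detection boundary* $r_n(t)$ is the solution of
$$I_n\big(t,r_n(t)\big)=\kappa\log n.\tag{3.1}$$
Random rates defined through occupation times have been used for estimation, for example by Delattre and Gaïffas (2011).

Fix $J=[J_1,J_2]\subset(0,1)$ with $J_1<J_2$. For $c>0$ and $q\ge0$, the risk of a test $\phi$ is its worst-case probability of overlooking a deviation:
$$\mathcal R_n(\phi;c,q)=\sup_{\sigma\in\Sigma}\mathbb E_\sigma\Big[(1-\phi)\,\mathbf 1\big\{D_\sigma(t)\ge\max(c\rho_n,\,q\,r_n(t))\text{ for some }t\in J\big\}\Big].$$
For $q=0$ this is the risk at the deterministic radius $c\rho_n$, and it is defined for all $\beta,\gamma>0$. For $q>0$, the term $c\rho_n$ is a floor that may be taken arbitrarily low.

### 3.2 Power properties

For $\beta\le1$, let $c_*$ solve $\int(c_*-L_1|u|^\beta)_+^2du=4/(2\beta+1)$. This is the constant of Brutsche and Riepl.

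**Theorem 3.1 (Minimax lower bound).** *Let $(\phi_n)$ be any sequence of tests of level $\alpha$.*

*(a) For all $\beta,\gamma>0$,* $\ \lim_{c\downarrow0}\liminf_n\mathcal R_n(\phi_n;c,0)\ge1-\alpha$.

*(b) If $\beta,\gamma\le1$ and $\gamma\le2\beta$, then* $\liminf_n\mathcal R_n(\phi_n;c,q)>0$ *for every $q<1$ and every $c>0$.*

*(c) If $\beta,\gamma\le1$ and $\gamma>2\beta$, then* $\liminf_n\mathcal R_n(\phi_n;c,q)\ge1-\alpha$ *for every $q<1$ and every $c<c_*$.*

The path would miss a single small bump in the $(t,x)$-plane. We therefore use a comb of bumps, placed in a random time window and given a random spatial phase. Averaging over the phase makes the likelihood ratios of different windows independent. The unknown window and the unknown phase together produce the factor $1/(2s+1)$ in $\kappa$.

**Theorem 3.2 (Minimax upper bound and sharp adaptivity).** *The test $T_n$, which does not depend on $\beta,\gamma,L_1,L_2,K$ or $J$, has the following properties.*

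*(a) For all $\beta,\gamma>0$,* $\ \lim_{c\uparrow\infty}\limsup_n\mathcal R_n(T_n;c,0)=0$.

*(b) If $\beta,\gamma\le1$, then* $\mathcal R_n(T_n;c,q)\to0$ *for every $q>1$ and every $c>0$.*

*(c) If $\beta,\gamma\le1$ and $\gamma>2\beta$, then* $\mathcal R_n(T_n;c,0)\to0$ *for every $c>c_*$.*

So $\rho_n$ is the minimax rate and $r_n(t)$ is the exact boundary. Theorem 3.1(b) with $q=0$ shows that, for $\gamma\le2\beta$, no radius $c\rho_n$ permits uniformly consistent testing, however large $c$ is.

The difficulty in (b) is that the place where $D_\sigma$ exceeds the boundary depends on the future of the path. A union bound over all places would lose the constant. We show instead that each suitable approach of the path to a deviation leads to rejection with probability bounded away from zero. Only boundedly many approaches therefore matter, and these occur at stopping times.

**Remark 3.3 (Drift).** The proof of Theorem 3.2 is unchanged if $\alpha$ is replaced by $1/\log n$. If a bounded drift is added to (1.1), the Girsanov density has bounded second moment. By the Cauchy–Schwarz inequality, this version of the test has size tending to zero over the constants in $\Sigma$ and still satisfies Theorem 3.2.

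**Remark 3.4 (Scope).** If $\beta>1$ or $\gamma>1$, we obtain the rate but not the boundary. The proof of Theorem 3.2(b) uses $c>0$, and we make no claim for $c=0$.

## 4 Illustration

The function $t\mapsto v(t,Z_t)$ has smoothness just below $s_0=\min(\beta,\gamma/2,1/2)$. Treating it as a function of time alone suggests the rate exponent $s_0/(2s_0+1)$. The table compares this with the minimax exponent.

| $(\beta,\gamma)$ | $s_0/(2s_0+1)$ | $s/(2s+1)$ | $\kappa$ | boundary |
|---|---|---|---|---|
| $(1/4,1)$ | $1/6$ | $1/6$ | $8/3$ | deterministic |
| $(1/2,1)$ | $1/4$ | $1/4$ | $2$ | random |
| $(1,1)$ | $1/4$ | $2/7$ | $12/7$ | random |
| $(1,1/2)$ | $1/6$ | $2/9$ | $20/9$ | random |
| $(1,1/4)$ | $1/10$ | $2/13$ | $18/13$ | random, $\omega=1$ |
| $(1,2)$ | $1/4$ | $1/3$ | | rate only |

For a concrete boundary, take $\beta=\gamma=L_1=L_2=1$ and $\sigma\equiv1$. Apply Lemma 5.3 below forwards and backwards from a fixed $t\in J$. It shows that $r_n(t)/\rho_n$ converges in law to the solution $a$ of
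$$\int_{\mathbb R}(a-|u|)_+^3\,\ell(du)=\frac{18}7,$$
where $\ell$ is the local time at zero of a two-sided Brownian motion.

## 5 Proofs

After three preliminary lemmas, we prove Theorems 2.1, 3.1 and 3.2 in this order.

**Notation.** We write $\rho=\rho_n$ and
$$h=\rho^{1/\beta},\qquad b=\min(\rho^{1/\gamma},\sqrt h),\qquad N=nb\sqrt h,\qquad w=\sqrt n\,b .$$
Then
$$b\sqrt h=\rho^{1/s}=(\log n/n)^{1/(2s+1)},\qquad\rho^2N=\log n .$$
If $\gamma\ge2\beta$, then $w^2=N$. If $\gamma<2\beta$, then $w^2=\rho^{1/\gamma-2-1/(2\beta)}\log n$. Hence
$$w\to\infty\ \text{ if }\omega=2,\qquad w\log n\to0\ \text{ if }\omega=1 .$$
We denote by $\varphi_t$ the $\mathcal N(0,t)$ density, by $\mathbb P_{t_0,x_0}$ the law of the process started at $(t_0,x_0)$, and by $\mathcal F_k$ the past up to time $t_k$. Limits are taken along arbitrary sequences of $\sigma\in\Sigma$ and of starting points. They are therefore uniform, and we may pass to subsequences.

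We use two classical facts. Let $v$ be bounded, bounded away from zero and Hölder continuous.

First, the transition density $p^v(r,x;t,y)$ is continuous and solves the backward equation. For every $\lambda>\sup v$ it satisfies
$$|\partial_x^ip^v(r,x;t,y)|\le C(t-r)^{-i/2}\varphi_{\lambda(t-r)}(y-x),\qquad i=0,1,2.\tag{5.1}$$
Here $C$ depends only on $\lambda$ and on the bounds and Hölder regularity of $v$ (Friedman, 1964, Ch. 1; Di Francesco and Pascucci, 2005). This holds uniformly on $\Sigma$, whose members are uniformly Hölder of orders $\beta\wedge1$ and $\gamma\wedge1$.

Second, if $v$ does not depend on time, then $v(y)p^v(r,x;t,y)$ is symmetric in $x$ and $y$ (Itô and McKean, 1965, §4.11).

Summing (5.1) gives, for fixed $\Lambda$ and any $\psi\ge0$,
$$\mathbb E_{t_0,x_0}\Big[\sum_{t_0\le t_k\le t_0+\Lambda h}\psi(X_k)+n\int_{t_0}^{t_0+\Lambda h}\psi(Z_t)dt\Big]\le C\Big(\|\psi\|_{\sup}+\frac Nb\|\psi\|_{L^1}\Big).\tag{5.2}$$
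The same holds if $\psi$ has a period of order $\sqrt h$ and the $L^1$-norm is taken over one period.

**Lemma 5.1.** *Let $v,v_1,v_2$ satisfy the conditions for (5.1), with $v_1,v_2$ independent of time. Put*
$$\mathcal K[\psi]=\int_r^t\!\!\int\varphi_{\lambda(u-r)}(z-x)\,\psi(u,z)\,\varphi_{\lambda(t-u)}(y-z)\,dz\,du .$$
*Then, with all densities evaluated at $(r,x;t,y)$,*
$$|p^v-p^{v_1}|\le C\,\mathcal K\Big[\frac{|v(u,z)-v_1(z)|}{t-u}\Big],\tag{5.3}$$
$$|v_1(y)p^{v_1}-v_2(y)p^{v_2}|\le\frac C{t-r}\,\mathcal K\big[|v_1-v_2|\big].\tag{5.4}$$

*Proof.* The function $u\mapsto\int p^v(r,x;u,z)p^{v_1}(u,z;t,y)dz$ runs from $p^{v_1}$ to $p^v$. By Itô's formula, its derivative is
$$\tfrac12\int p^v(r,x;u,z)\big(v(u,z)-v_1(z)\big)\partial_z^2p^{v_1}(u,z;t,y)\,dz .$$
Together with (5.1) this gives (5.3).

For (5.4) take $r=0$ and let $q^i_u(x,y)=v_i(y)p^{v_i}(0,x;u,y)$. By symmetry, $\dot q^i=\frac12v_i\partial^2q^i$ in either space variable. Set
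$$I_i(u)=\int q^1_u(x,z)\,q^2_{t-u}(z,y)\,\frac{dz}{v_i(z)}.$$
Then $I_1(0+)=q^2_t(x,y)$ and $I_2(t-)=q^1_t(x,y)$. Integration by parts yields
$$I_1'=\int q^1_u\,\dot q^2_{t-u}\Big(\frac1{v_2}-\frac1{v_1}\Big)dz,\qquad I_2'=\int\dot q^1_u\,q^2_{t-u}\Big(\frac1{v_2}-\frac1{v_1}\Big)dz .$$
For $u_0\in[t/3,2t/3]$ write
$$q_t^1-q_t^2=\int_0^{u_0}I_1'+(I_2-I_1)(u_0)+\int_{u_0}^tI_2' .$$
Each time derivative is taken at a time of at least $t/3$, so it costs a factor $C/t$. Averaging over $u_0$ proves (5.4). ∎

The next lemma compares counts with occupation times. The use of time regularity of the density for this purpose goes back to Ganychenko and Kulik (2014); see also Altmeyer (2021). We need a version for shrinking intervals.

**Lemma 5.2.** *Let $A$ be an interval of length at most $\Lambda b$, and let $k_1-k_0\le\Lambda nh$. Then*
$$\sum_{k_0<k\le k_1}R_k=o_{\mathbb P}(\rho N),\qquad R_k=\mathbf 1_A(X_k)-n\int_{t_{k-1}}^{t_k}\mathbf 1_A(Z_t)\,dt .$$

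*Proof.* Let $\beta'=\beta\wedge1$ and $0\le t-t'\le(t-r)/2$. Apply (5.3) with $v_1=v(t,\cdot)$ at the terminal time $t$, and with $v_1=v(t',\cdot)$ at the terminal time $t'$. Compare the two frozen densities by (5.4) and the bound on their time derivatives. This gives
$$|p^v(r,x;t,y)-p^v(r,x;t',y)|\le C\Big(\frac{t-t'}{t-r}+(t-r)^{\beta'}\Big)\varphi_{\lambda(t-r)}(y-x).$$
Let $m=\lfloor n^{\beta'/(1+\beta')}\rfloor$. Since $s\le\beta$, we have $m\rho\to\infty$. For $2\le j\le m$ we have $(j/n)^{\beta'}\le1/j$, and therefore
$$|\mathbb E[R_{k+j}\mid\mathcal F_k]|\le\frac Cj(\varphi_{\lambda j/n}*\mathbf 1_A)(X_k)\le\frac Cj\min\Big(1,\frac w{\sqrt j}\Big).\tag{5.5}$$

Put $\bar R_k=\mathbb E[R_k\mid\mathcal F_{(k-m)\vee k_0}]$. By (5.5) and (5.2),
$$\sum\mathbb E|\bar R_k|\le C\log n+CN/m=o(\rho N).$$
The variables $R_k-\bar R_k$ are uncorrelated at lags of at least $m$. At lags $2\le j<m$, both $\mathbb E[R_{k+j}\mid\mathcal F_k]$ and $\bar R_{k+j}$ obey the last bound in (5.5). Hence
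$$\mathbb E\Big(\sum(R_k-\bar R_k)\Big)^2\le C\Big(1+\sum_{j\le m}\frac1j\min\Big(1,\frac w{\sqrt j}\Big)\Big)\sum\mathbb E|R_k| .$$

If $w\to0$, this is $O(N)$ by (5.2). If $w\to\infty$, note that $R_k=0$ unless $Z$ hits an endpoint $z$ of $A$ during step $k$. Given $X_{k-1}=x$, this has probability at most $2e^{-n(x-z)^2/(2K)}$. So (5.2) gives $\sum\mathbb E|R_k|\le C(1+N/w)=o(N)$. In both cases the second moment is $o(N\log n)=o(\rho^2N^2)$. ∎

Fix $\Lambda\ge1$. Call a family $\mathcal F$ of functions on $[0,\Lambda]\times\mathbb R$ *admissible* if it is bounded and equicontinuous and its members vanish for $|z|\ge\Lambda$. Under $\mathbb P_{t_0,x_0}$ define the rescaled occupation measure
$$\nu^y(\Phi)=\frac1{b\sqrt h}\int_{t_0}^{t_0+\Lambda h}\Phi\Big(\frac{t-t_0}h,\frac{Z_t-x_0-y\sqrt h}b\Big)dt .$$
For a Brownian motion $\tilde W$ with occupation densities $\ell^y$, let
$$\tilde\nu^y(\Phi)=\begin{cases}\int_0^\Lambda\Phi(u,\tilde W_u-y)\,du,&\gamma\ge2\beta,\\[2pt]\int_0^\Lambda\int\Phi(u,z)\,dz\,\ell^y(du),&\gamma<2\beta.\end{cases}$$

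**Lemma 5.3.** *Let $\mathcal F$ be admissible and suppose $v(t_0,x_0)\to\bar v$. For each $n$ there is a Brownian motion $\tilde W$ with variance $\bar v$ such that*
$$\sup_{u\le\Lambda}\Big|\frac{Z_{t_0+hu}-x_0}{\sqrt h}-\tilde W_u\Big|+\sup_{|y|\le\Lambda,\ \Phi\in\mathcal F}|\nu^y(\Phi)-\tilde\nu^y(\Phi)|=o_{\mathbb P}(1).$$

*Proof.* By the Dambis–Dubins–Schwarz theorem, the rescaled path equals $\tilde W_{A(u)}$. Here $A'(u)=v(t_0+hu,Z_{t_0+hu})/\bar v\to1$ uniformly in probability. This settles the first term, and also the second if $\gamma\ge2\beta$.

If $\gamma<2\beta$, then $\varepsilon=b/\sqrt h\to0$, and the occupation formula gives
$$\nu^y(\Phi)=\int dz\int_0^{A(\Lambda)}\Phi(A^{-1}(u),z)\,(A^{-1})'(u)\,\ell^{y+\varepsilon z}(du).$$
Approximate the members of $\mathcal F$ uniformly by step functions in $u$. The claim then follows from the joint continuity of local time. ∎

### 5.1 Proof of Theorem 2.1 (calibration)

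Let $\Gamma_k''=g_k$. Then $B_k(g)/(2n)$ is the remainder of the first-order Taylor expansion of $\Gamma_k$. The Itô–Tanaka formula gives, for every $\sigma$,
$$B_k(g)=n\int_{t_{k-1}}^{t_k}(gv)(t,Z_t)\,dt+2n\int_{t_{k-1}}^{t_k}\big(\Gamma_k'(Z_t)-\Gamma_k'(X_{k-1})\big)dZ_t .\tag{5.6}$$

Let $v\equiv\vartheta$. As a function of $X_{k-1}$, the conditional mean of $\xi_k(g,\vartheta)$ arises from $g_k$ through the Fourier multiplier
$$\frac{1-e^{-a}}a-e^{-a}+(e^{-a}-1)\Big(\frac1a-\frac1{e^a-1}\Big)=0,\qquad a=\frac{\vartheta z^2}{2n}.$$
So $\xi_k$ is a martingale difference.

Moreover $|\xi_k|\le\|g\|_{\sup}(Y_k/\vartheta+C_U)$, and $C_U\ge2$ because $\hat U(0)=1/2$. The restriction on $m2^{-p}$ therefore gives $(1+\xi_k)_-\le\frac12(Y_k/\vartheta-2\log n)_+$. Since $\mathbb P(Y_k/\vartheta>x)\le e^{-x/2}$, we obtain
$$\mathbb E[(1+\xi_k)_+\mid\mathcal F_{k-1}]\le1+1/n,\qquad\text{hence}\qquad\mathbb E\,e^{\Psi_n(g,\vartheta)}\le e .$$
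By Markov's inequality and a union bound, the maximum in (2.2) at the true $\vartheta$ reaches the threshold with probability at most $\alpha/2$. Kolmogorov's inequality gives $\mathbb P(\vartheta\notin\hat C_n)\le\alpha/2$. ∎

### 5.2 Proof of the lower bound

Fix $\Lambda\ge1$, $Q>0$ and a nonnegative $F\in C_c^\infty((0,\Lambda)\times(-\Lambda,\Lambda))$. Choose $M\asymp1/h$ consecutive windows in $J$. Each consists of $\lceil\Lambda nh\rceil$ steps and starts at a grid point $t^{(j)}$. For $\theta\in\mathbb R/Q\sqrt h\,\mathbb Z$ define the comb
$$f_{j,\theta}(t,x)=\rho\sum_{i\in\mathbb Z}F\Big(\frac{t-t^{(j)}}h,\frac{x-\theta-iQ\sqrt h}b\Big),\qquad\sigma_{j,\theta}^2=e^{f_{j,\theta}}.$$
Write $\mathbb P_{j,\theta}$ for the corresponding law, and $\mathbb P_1$ for the law under $\sigma\equiv1$. Integrals in $\theta$ refer to the uniform distribution. The normalized energy is
$$\mathcal E=\frac n{\log n}\int_0^1f_{j,\theta}(t,Z_t)^2dt .$$
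Since $V=1+O(\rho h)$, we have, uniformly in $t$,
$$D_{\sigma_{j,\theta}}(t)=f_{j,\theta}(t,Z_t)+o(\rho).\tag{5.7}$$

**Proposition 5.4.** *Suppose $\sigma_{j,\theta}\in\Sigma$ for large $n$. Let $G_{j,\theta}$ be the event that $(Z_{t^{(j)}+u}-\theta)_{u\le\Lambda h}$ lies in a given set of paths that is invariant under the shift by $Q\sqrt h$. Suppose $\mathcal E\le(1-\eta)\kappa$ on $G_{j,\theta}$ for a fixed $\eta>0$. Then every test $\phi_n$ of level $\alpha$ satisfies*
$$\sup_{j,\theta}\mathbb E_{j,\theta}\big[(1-\phi_n)\mathbf 1_{G_{j,\theta}}\big]\ge(1-\alpha)\int\mathbb P_{j,\theta}(G_{j,\theta})\,d\theta-o(1).$$
*The integral does not depend on $j$.*

*Proof.* The last claim holds because $Z_{t^{(j)}}-\theta$ is uniform modulo $Q\sqrt h$ when $\theta$ is uniform. We drop the indices of $f$, and sums over $k$ run over the $j$th window.

**Step 1: one-step likelihood ratios.** Let
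$$\delta_k(x,y)=\frac{p^v(t_{k-1},x;t_k,y)}{\varphi_{1/n}(y-x)}-1 .$$
The likelihood ratio of the observations is $\mathcal L_{j,\theta}=\prod_k(1+\delta_k(X_{k-1},X_k))$. Put
$$A_\theta=\theta+Q\sqrt h\,\mathbb Z+[-\Lambda b,\Lambda b],\qquad\Pi_\theta=\varphi_{14/n}*\mathbf 1_{A_\theta},\qquad Y=n(y-x)^2 .$$
Since $v\to1$ uniformly, we may take $\lambda=1.1$ in (5.1). For $0<u<1/n$ we have
$$\frac{(z-x)^2}u+\frac{(y-z)^2}{1/n-u}\ge n\big(|z-x|+|y-z|\big)^2 .$$
As $1/1.1>1/1.2+1/14$, it follows that
$$\int_0^{1/n}\varphi_{\lambda u}(z-x)\varphi_{\lambda(1/n-u)}(y-z)\,du\le\frac Cn\,\varphi_{1.2/n}(y-x)\,\varphi_{14/n}(z-x).$$
Now apply Lemma 5.1 with $v_1=v(t_k,\cdot)$ and $v_2=1$. Here $|v(u,z)-v_1(z)|\le C\rho n(t_k-u)\mathbf 1_{A_\theta}(z)$ and $|v_1-1|\le C\rho\mathbf 1_{A_\theta}$. We obtain
$$\delta_k(x,y)=e^{-f(t_k,y)}-1+O\big(\rho\,\Pi_\theta(x)e^{Y/12}\big).\tag{5.8}$$

Let $E_x$ denote integration in $y$ against $\varphi_{1/n}(y-x)$, and put $\chi_k(x)=E_x\delta_k^2$. We have $E_x[\mathbf 1_{A_\theta}(y)e^{Y/12}]\le C\Pi_\theta(x)$. Together with (5.8) and (5.2) this gives
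$$\chi_k\le C\rho^2\Pi_\theta,\qquad E_x|\delta_k|^3\le C\rho^3\Pi_\theta(x),\qquad\sum_k\Pi_\theta(X_{k-1})=O_{\mathbb P}(N).\tag{5.9}$$

**Step 2: the information.** We claim that, under $\mathbb P_{j,\theta}$,
$$\sum_k\chi_k(X_{k-1})\le\big(\mathcal E/\omega+o_{\mathbb P}(1)\big)\log n.\tag{5.10}$$
The path visits $O_{\mathbb P}(1)$ periods of the comb. On these, approximate $f^2/\rho^2$ uniformly by step functions. Lemma 5.2 and (5.2) then give
$$\sum_kf(t_k,X_k)^2=(\mathcal E+o_{\mathbb P}(1))\log n .$$

Suppose $\omega=1$. Then $\Pi_\theta\le Cw\to0$, so (5.8) yields
$$\chi_k(x)=E_x\big[f(t_k,y)^2(1+\delta_k)\big]+o(\rho^2\Pi_\theta(x)).$$
The first term is the conditional mean of $f(t_k,X_k)^2$ under $\mathbb P_{j,\theta}$. The associated martingale has variance $O(\rho^4N)=o(1)$. This proves (5.10).

Suppose $\omega=2$. Apply (5.3) with the constant $v_1\equiv v(t_k,y)$, for which $|v(u,z)-v_1|\le C\rho((t_k-u)/h+|y-z|/b)$. This gives
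$$|p^v-\varphi_{v_1/n}(y-x)|\le C\rho\Big(\frac1{nh}+\frac1w\Big)\varphi_{1.2/n}(y-x).$$
Expanding the Gaussian density in its variance, we find
$$\delta_k=\tfrac12f(t_{k-1},x)(Y-1)+o(\rho)e^{Y/12},\qquad\chi_k(x)=\tfrac12f(t_{k-1},x)^2+o(\rho^2).$$
Use this for $x\in A_\theta$, and use $\chi_k\le C\rho^2\Pi_\theta$ for $x\notin A_\theta$. The integral of $\Pi_\theta\mathbf 1_{A_\theta^c}$ over one period is $O(n^{-1/2})=o(b)$. So (5.2) proves (5.10).

For $\zeta\in(0,1)$ and $x\ge-1$,
$$(1+x)^{1+\zeta}\le1+(1+\zeta)x+\tfrac12\zeta(1+\zeta)x^2+C|x|^3 .$$
By (5.9), the variable
$$\mathcal L_{j,\theta}^\zeta\exp\Big(-\sum_k\big(\tfrac12\zeta(1+\zeta)\chi_k+C\rho^3\Pi_\theta\big)(X_{k-1})\Big)$$
therefore has $\mathbb P_{j,\theta}$-mean at most one. Since $\zeta$ is arbitrary, (5.10) gives
$$\log\mathcal L_{j,\theta}\le\big(\mathcal E/(2\omega)+o_{\mathbb P}(1)\big)\log n .$$
Set $\eta'=\eta/(8s+4)$ and
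$$G'_{j,\theta}=G_{j,\theta}\cap\big\{\mathcal L_{j,\theta}\le n^{-2\eta'}/(b\sqrt h)\big\}.$$
As $\kappa/(2\omega)=1/(2s+1)$, we conclude that $\mathbb P_{j,\theta}(G_{j,\theta}\setminus G'_{j,\theta})\to0$ uniformly.

**Step 3: distant phases.** Call $\theta'$ *far* from $\theta$ if their distance on the circle exceeds $bn^{\eta'}$. Then $A_\theta$ and $A_{\theta'}$ are disjoint. If $\delta_k'$ belongs to $\theta'$, then (5.8) gives
$$|E_x\delta_k\delta_k'|\le C\rho^2\Pi_\theta(x)\Pi_{\theta'}(x).$$
If $\omega=1$, this is at most $Cw\rho^2\Pi_\theta(x)$, whose sum along the path is $O_{\mathbb P}(w\log n)$. If $\omega=2$, the two sets are at distance at least $n^{\eta'-1/2}$, and the bound is at most $\exp(-n^{2\eta'}/C)$. In both cases, with $\mathbb P_{j,\theta}$-probability tending to one,
$$\prod_k\big(1+E_{X_{k-1}}\delta_k\delta_k'\big)\le2\quad\text{for all far }\theta'.$$
The ratio of $\mathcal L_{j,\theta'}$ to this product has $\mathbb P_{j,\theta}$-mean one. Hence
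$$\int_{\text{far}}\mathcal L_{j,\theta'}\,d\theta'=O_{\mathbb P}(1)\quad\text{under }\mathbb P_{j,\theta}.\tag{5.11}$$

**Step 4: averaging.** Let
$$\mathcal Y_j=\int\mathcal L_{j,\theta'}\,\mathbb P_{j,\theta'}(G'_{j,\theta'}\mid X_0,\dots,X_n)\,d\theta' .$$
By the Markov property, the integrand depends only on the observations in window $j$. It is unchanged when these observations and $\theta'$ are shifted together. So $\mathcal Y_j$ is a function of the increments in window $j$, and the $\mathcal Y_j$ are i.i.d. under $\mathbb P_1$. Their mean is $\pi_n=\int\mathbb P_{j,\theta}(G'_{j,\theta})d\theta$.

The phases that are not far from $\theta$ have measure at most $Cn^{\eta'}b/\sqrt h$. By the definition of $G'$, they contribute at most $Cn^{-\eta'}/h=o(M)$ to $\mathcal Y_j$. With (5.11) we get, for every $\varepsilon>0$,
$$\mathbb E_1\big[\mathcal Y_j\mathbf 1\{\mathcal Y_j>\varepsilon M\}\big]\le\int\mathbb P_{j,\theta}(\mathcal Y_j>\varepsilon M)\,d\theta\to0 .$$
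Let $\bar{\mathcal Y}=M^{-1}\sum_j\mathcal Y_j$. Truncating at $\varepsilon M$ and bounding the variance gives $\mathbb E_1|\bar{\mathcal Y}-\pi_n|\le\sqrt\varepsilon+o(1)$. Consequently
$$\frac1M\sum_j\int\mathbb E_{j,\theta}\big[(1-\phi_n)\mathbf 1_{G'_{j,\theta}}\big]d\theta=\mathbb E_1[(1-\phi_n)\bar{\mathcal Y}]\ge(1-\alpha)\pi_n-o(1).\qquad∎$$

*Proof of Theorem 3.1.* If $\gamma\ge2\beta$, then $b=\sqrt h$, and the combs include functions of time alone. Indeed, take $Q=1$ and $F(u,z)=F_1(u)F_2(z)$, where the integer translates of $F_2$ sum to one. Then $f_{j,\theta}=\rho F_1((t-t^{(j)})/h)$.

**(a)** Fix $\varepsilon>0$. Take $Q=1$ and $F=aF_0$, with $F_0$ chosen as follows.

- If $\gamma\ge2\beta$, let $F_0$ generate a function of time alone with $\max F_1=1$.
- If $\gamma<2\beta$, let $F_0(u,0)=1$ for $u\in[1,\Lambda-1]$. Choose $\Lambda$ so large that the range of the path over the corresponding times exceeds $\sqrt h$ with probability at least $1-\varepsilon$.

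In both cases $\sup_tf_{j,\theta}(t,Z_t)\ge a\rho$ with probability at least $1-\varepsilon$. For small $a$ we have $\sigma_{j,\theta}\in\Sigma$, and $\mathbb E_{j,\theta}\mathcal E\le Ca^2\le\varepsilon\kappa/2$ by (5.2). So the event
$$G_{j,\theta}=\Big\{\sup_tf_{j,\theta}(t,Z_t)\ge a\rho,\ \mathcal E\le\kappa/2\Big\}$$
has probability at least $1-2\varepsilon$. Proposition 5.4 and (5.7) give $\liminf\mathcal R_n(\phi_n;a/2,0)\ge(1-\alpha)(1-2\varepsilon)$.

**(c)** Choose $a$ with $\max(c,qc_*)<a<c_*$, and choose $\Lambda>2(2c_*/L_1)^{1/\beta}$. Let $F_1$ be a mollification of $(a-L_1|u-\Lambda/2|^\beta)_+$ with $F_1(\Lambda/2)>\max(c,qc_*)$. Then $\sigma_{j,\theta}\in\Sigma$ and $\mathcal E=\int F_1^2<\kappa$.

Let $G_{j,\theta}$ be the event that the oscillation of $Z$ over $[t^{(j)},t^{(j)}+\Lambda h]$ is at most $\sqrt h\log n$. Its probability tends to one. Since $(\sqrt h\log n)^\gamma=o(\rho)$, on this event $r_n(t^{(j)}+\Lambda h/2)=(c_*+o(1))\rho$. Now apply Proposition 5.4 and (5.7).

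**(b)** We may assume $q>0$. Fix $q_1\in(q,1)$, and fix $a>2c$ with $\int(a-L_1|u|^\beta)_+^2du>2\kappa$. Let
$$d_0(u,z)=L_1|u-\Lambda/2|^\beta+L_2|z|^\gamma,\qquad\Theta=(a-d_0)_+ .$$
Choose $\Lambda$ so that $\Theta$ is supported in $(1,\Lambda-1)\times(-\Lambda,\Lambda)$, and put $Q=4\Lambda$.

For small $\zeta>0$, mollify $(\Theta-\zeta)_+$ to obtain $F$ with $(\Theta-2\zeta)_+\le F\le\Theta$. This $F$ is 1-Lipschitz for $d$. The teeth of the comb are disjoint, so $f_{j,\theta}$ is their maximum, and $\sigma_{j,\theta}\in\Sigma$.

Let $G_{j,\theta}$ be the event that, for some tooth,

1. the path stays at distance less than $2\Lambda\sqrt h$ from its centre during $[t^{(j)},t^{(j)}+\Lambda h]$,
2. at some time $t'$ the path has $d_0<\zeta$ in the coordinates of this tooth,
3. $q_1^2\kappa<\mathcal E<q_1\kappa$.

Take $\zeta$ so small that $a-4\zeta\ge c$ and $(a-4\zeta)/q-\zeta\ge a/q_1$. On $G_{j,\theta}$, (5.7) gives $D_\sigma(t')\ge(a-4\zeta)\rho$. By the triangle inequality, for all $u$,
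$$\Big(\frac{D_\sigma(t')}q-d\big((u,Z_u),(t',Z_{t'})\big)\Big)_+\ge\frac{f_{j,\theta}(u,Z_u)}{q_1}.$$
Hence $I_n(t',D_\sigma(t')/q)>\kappa\log n$, which means $D_\sigma(t')>q\,r_n(t')$.

By Proposition 5.4, it remains to bound the probability of $G_{j,\theta}$ from below. With probability $2/Q$, a tooth is centred at $Z_{t^{(j)}}+y\sqrt h$ with $|y|\le1$. By Lemma 5.3 and Fatou's lemma, it suffices to show for each such $y$ that the event
$$\sup_{u\le\Lambda}|\tilde W_u-y|<2\Lambda,\qquad\tilde\nu^y((\zeta-d_0)_+)>0,\qquad q_1^2\kappa<\tilde\nu^y(F^2)<q_1\kappa\tag{5.12}$$
has positive probability for a standard Brownian motion $\tilde W$.

If $\gamma=2\beta$, then (5.12) is an open set of paths, so we need only show that it is nonempty. Consider two choices of $\tilde W-y$, both linear on $[0,1]$.

- The first vanishes on $[1,\Lambda]$. For small $\zeta$ its energy exceeds $\kappa$.
- The second equals $\Lambda$ on $[1,\Lambda]$, apart from a brief visit to $0$ at time $\Lambda/2$. Its energy is arbitrarily small.

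A suitable convex combination of the two satisfies (5.12).

If $\gamma<2\beta$, then with positive probability $\tilde W-y$ hits zero before time $1$ without leaving $(-2,2)$. By Lévy's theorem, $(|\tilde W-y|,\ell^y)$ then evolves like $(S-W,S)$, where $S$ is the running maximum of a Brownian motion $W$. With positive probability, $W$ stays uniformly close to a line of any prescribed positive slope. Choose the slope so that its product with $\iint F^2$ lies in $(q_1^2\kappa,q_1\kappa)$. This gives (5.12). ∎

### 5.3 Proof of the upper bound

We first describe the power of the test after a given starting point. Work under $\mathbb P_{t_0,x_0}$ with $t_0+\Lambda h\le1$, and fix a reference level $\vartheta_0\in[1/K,K]$.

Let $\mathcal A_n$ be the event that some $g\in\mathcal G_n$ with start $t_{k_0}\ge t_0$ satisfies
$$\Psi_n(g,\vartheta)-\operatorname{pen}(g)\ge\log(2e/\alpha)\quad\text{for all }\vartheta\text{ with }|\vartheta-\vartheta_0|\le n^{-1/2}\log n .$$
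For $|y|\le\Lambda$ define the rescaled deviation
$$\Xi(u,z)=\frac1\rho\Big(\frac{v(t_0+hu,\ x_0+y\sqrt h+bz)}{\vartheta_0}-1\Big),$$
and let $\|\Xi\|$ be its supremum norm on $[0,\Lambda]\times[-\Lambda,\Lambda]$.

**Proposition 5.5.** *Let $\mathcal F$ be admissible and $\eta>0$. Uniformly in $\sigma,t_0,x_0,\vartheta_0$, $|y|\le\Lambda$ and $\Phi\in\mathcal F$,*
$$\mathbb P_{t_0,x_0}\Big(\Big\{\nu^y\big(\Phi\,\Xi-\tfrac\omega2\Phi^2\big)\ge\frac1{2s+1}+\eta(1+\|\Xi\|)\Big\}\setminus\mathcal A_n\Big)\to0 .$$

*Proof.* **Step 1: discretization.** Fix $\zeta>0$. Choose $i,j,p$ so that $2^i/(nh)$, $2^{-j}/b$ and $2^{-p}/\rho$ lie in $(\zeta/2,\zeta]$. Consider the box
$$(t_0,t_0+\Lambda h]\times[x_0+y\sqrt h-\Lambda b,\ x_0+y\sqrt h+\Lambda b].$$
On each cell contained in this box, let $g$ be the value of $\rho\Phi$ at the rescaled centre of the cell, rounded to a multiple of $2^{-p}$. Put $g=0$ elsewhere, and let $\Phi_g$ be $g/\rho$ in rescaled coordinates.

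By equicontinuity, $\Phi_g-\Phi$ is uniformly small outside two time strips of length $\zeta$. By (5.1), these strips have expected $\nu^y$-mass $O(\sqrt\zeta)$ within the box. Hence
$$\lim_{\zeta\downarrow0}\limsup_n\mathbb E\,\nu^y(|\Phi_g-\Phi|)=0.\tag{5.13}$$

The function $g$ is deterministic and fits into $m\times m$ cells with $m=m(\zeta)$ fixed. Since $X_{k_0}-x_0=O_{\mathbb P}(\sqrt h)$, it coincides with an element of $\mathcal G_{m,i,j,p}$ with probability tending to one. This family has $O(\log n/(b\sqrt h))$ elements, so
$$\operatorname{pen}(g)\le\Big(\frac1{2s+1}+o(1)\Big)\log n.\tag{5.14}$$
All estimates below are uniform in $|\vartheta-\vartheta_0|\le n^{-1/2}\log n$. Let $A$ be the spatial side of the box. For any $x,x'$ let $|[x,x']\cap A|$ be the length of the part of $A$ between them. We will use
$$\int|[x,x+z]\cap A|\,dx=|z|\,|A|.\tag{5.15}$$

**Step 2: the linear term.** We have $|\Gamma_k'(x+z)-\Gamma_k'(x)|^2\le C\rho^2|z|\,|[x,x+z]\cap A|$. By (5.1), (5.15) and (5.2), the sum of the stochastic integrals in (5.6) has variance $O(\rho^2N)=O(\log n)$.

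Next, $\sum\mathbb E|B_k(g)|\le\sum\mathbb EB_k(|g|)=O(\rho N)$. Replacing $\vartheta$ by $\vartheta_0$ in the first term of (2.1) therefore costs $O_{\mathbb P}(\rho Nn^{-1/2}\log n)=o_{\mathbb P}(\log n)$.

Lemma 5.2, applied to each cell, gives $\sum g_k(X_k)=n\int g(t,Z_t)dt+o_{\mathbb P}(\log n)$. The terms containing $U_\vartheta$ telescope on each time cell and sum to $O(\rho)$. Thus
$$\sum_k\xi_k=n\int g\,(v/\vartheta_0-1)\,dt+o_{\mathbb P}(\log n)=\big(\nu^y(\Phi_g\Xi)+o_{\mathbb P}(1)\big)\log n.\tag{5.16}$$

**Step 3: the quadratic term.** We show that
$$\sum_k\xi_k^2=\big(\omega\,\nu^y(\Phi_g^2)+o_{\mathbb P}(1)(1+\|\Xi\|)\big)\log n.\tag{5.17}$$
By Lemma 5.2, both $\sum g_k(X_k)^2$ and $\sum g_k(X_{k-1})^2$ equal $(\nu^y(\Phi_g^2)+o_{\mathbb P}(1))\log n$.

Suppose $\omega=1$. We have
$$|U_\vartheta*g_k|(x)\le C\rho\sqrt n\int_A\frac{dz}{1+n(x-z)^2}.$$
This bound has supremum $O(\rho w)$ and integral $O(\rho b)$. Also
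$$B_k^2\le C\rho^2n^2b\,|X_k-X_{k-1}|^2\,|[X_{k-1},X_k]\cap A|.$$
By (5.1), (5.15) and (5.2),
$$\sum_k\mathbb E\sup_\vartheta\big(\xi_k+g_k(X_k)\big)^2\le C\rho^2(w^2+wN)=o(\log n).$$
Now (5.17) follows from the Cauchy–Schwarz inequality.

Suppose $\omega=2$. If $g_k$ has no jump between $X_{k-1}$ and $X_k$, then $B_k=g_k(X_{k-1})Y_k$. Hence $|\xi_k-g_k(X_{k-1})(Y_k/\vartheta-1)|$ is at most
$$C\rho\sum_z\Big((1+Y_k)\mathbf 1\{z\in[X_{k-1},X_k]\}+\big|\arctan(\sqrt n(X_k-z))-\arctan(\sqrt n(X_{k-1}-z))\big|\Big),$$
where $z$ runs over the at most $m+1$ jumps of $g_k$. As a function of $X_{k-1}$, the conditional second moment of this bound is dominated by a function with supremum $O(\rho^2)$ and integral $O(\rho^2n^{-1/2})$. By (5.2), the squares sum to $O_{\mathbb P}(\rho^2(1+N/w))=o_{\mathbb P}(\log n)$.

It remains to treat $\sum g_k(X_{k-1})^2(Y_k/\vartheta-1)^2$. Replacing $\vartheta$ by $\vartheta_0$ changes this sum by $o_{\mathbb P}(\log n)$. Since $v$ is uniformly continuous, whenever $g_k(X_{k-1})\ne0$ we have
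$$\mathbb E[(Y_k/\vartheta_0-1)^2\mid\mathcal F_{k-1}]=2+O(\rho\|\Xi\|)+o(1).$$
The remaining martingale has variance $O(\rho^4N)=o(1)$. This proves (5.17).

**Step 4: conclusion.** We have $\max_k|\xi_k|\le C\rho(1+\max_kY_k)=o_{\mathbb P}(1)$. Expanding the logarithm and using (5.16) and (5.17),
$$\Psi_n(g,\vartheta)=\Big(\nu^y\big(\Phi_g\Xi-\tfrac\omega2\Phi_g^2\big)+o_{\mathbb P}(1)(1+\|\Xi\|)\Big)\log n .$$
Combine this with (5.13) and (5.14), and let $\zeta\downarrow0$. ∎

*Proof of Theorem 3.2.* **An adapted reference level.** The variable $V$ depends on the whole path, so we replace it by
$$\vartheta_0=\frac2{J_1}\int_0^{J_1/2}v(t,Z_t)\,dt,\qquad\text{and set}\qquad a(t,x)=\frac1\rho\Big|\log\frac{v(t,x)}{\vartheta_0}\Big| .$$
By Doob's inequality, the event
$$\Omega_n=\Big\{\max_k\Big|\frac1n\sum_{i\le k}Y_i-\int_0^{t_k}v(t,Z_t)dt\Big|\le\sqrt{\log n/n}\Big\}$$
has probability tending to one. On $\Omega_n$, every $\vartheta\in\hat C_n$ is within $O(\sqrt{\log n/n})$ of both $V$ and $\vartheta_0$. This has two consequences on $\Omega_n$.

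- If $\mathcal A_n$ occurs after some starting time, then $T_n=1$.
- If $T_n=0$, then $\hat C_n\ne\emptyset$, so $V-\vartheta_0=o(\rho)$. Hence $D_\sigma(t)/\rho$ and $a(t,Z_t)$ differ by $o(1)$ whenever either is bounded.

We condition on the path up to time $J_1/2$, which fixes $\vartheta_0$. By the strong Markov property, Proposition 5.5 applies at every later stopping time.

**(a)** Let $\tau$ be the first $t\in J$ with $a(t,Z_t)\ge c/2$. If $\Omega_n$ occurs, $T_n=0$ and $\sup_JD_\sigma\ge c\rho$, then $\tau<\infty$. So it suffices to show that $\mathbb P_{t_0,x_0}(\mathcal A_n)$ is close to one whenever $a(t_0,x_0)\ge c/2$ and $c$ is large.

Take $\Lambda=1$ and $y=0$. On $[0,1]\times[-1,1]$ let
$$H(u,z)=\rho^{-1}\log\big(v(t_0+hu,x_0+bz)/\vartheta_0\big).$$
Its sections lie in $\mathcal H(\beta,L_1)$ and $\mathcal H(\gamma,L_2)$. Let $\mathcal I_u$ and $\mathcal I_z$ denote Lagrange interpolation at fixed nodes, of degrees $\lceil\beta\rceil-1$ and $\lceil\gamma\rceil-1$. The identity
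$$H-\mathcal I_u\mathcal I_zH=(H-\mathcal I_uH)+\mathcal I_u(H-\mathcal I_zH)$$
shows that $|H-SP|\le C_1$, where $C_1$ depends only on $\Sigma$. Here $P$ is a polynomial of these degrees with supremum norm one, and $S\ge c/2-C_1$. By the mean value theorem, $\Xi$ is $H$ times a function with values in $[K^{-2},K^2]$.

Put $\psi(z)=(1-|z|)_+$ and $\Phi=\psi P$. These functions form an admissible family, and
$$\nu^0\big(\Phi\Xi-\tfrac\omega2\Phi^2\big)\ge K^{-2}S\,\nu^0(\psi P^2)-(K^2C_1+1)\nu^0(\psi),\qquad\|\Xi\|\le K^2(S+C_1).$$

Almost surely, the support of $\tilde\nu^0$ contains infinitely many points at every level $z$ close to zero. Indeed, Brownian local time at time one is positive at all such levels. No nonzero polynomial vanishes on such a set. By compactness, $\inf_P\tilde\nu^0(\psi P^2)>0$ almost surely.

Given $\varepsilon>0$, Lemma 5.3 therefore provides $\delta>0$, independent of $c$, such that
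$$\nu^0(\psi P^2)\ge\delta\qquad\text{and}\qquad\nu^0(\psi)\le1/\delta$$
with probability at least $1-\varepsilon$ for large $n$. On this event, the condition in Proposition 5.5 holds with $\eta=\delta/(2K^4)$ once $c$ is large. This proves (a).

By (a), in the remaining parts we may assume $\sup_JD_\sigma\le A\rho/2$ for a large constant $A$.

**(c)** Fix $c_1\in(c_*,c)$ and let $u_1=(c_1/L_1)^{1/\beta}$. With probability tending to one, $|Z_t-Z_{t'}|\le\sqrt h\log n$ whenever $|t-t'|\le u_1h$. Moreover $(\sqrt h\log n)^\gamma=o(\rho)$. So, outside an event of vanishing probability, an overlooked deviation of size $c\rho$ makes the stopping time
$$\tau=\inf\big\{t:\ t+u_1h\in J,\ \ c_1\le a(t+u_1h,Z_t)\le A\big\}$$
finite.

At $(\tau,Z_\tau)$ take $y=0$ and
$$\Phi(u,z)=\pm\tfrac12\big(c_1-L_1|u-u_1|^\beta\big)_+\psi(z).$$
Here $\psi$ is a continuous cutoff equal to one on $[-M,M]$, and the sign is that of the deviation. On the box, $\Xi$ is bounded and $\pm\Xi(u,z)\ge c_1-L_1|u-u_1|^\beta-o(1)$.

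With probability at least $1-C/M^2$, the path stays within $M\sqrt h$ of $Z_\tau$ for a time $2u_1h$. In that case
$$\nu^0(\Phi\Xi-\Phi^2)\ge\frac14\int(c_1-L_1|u|^\beta)_+^2du-o(1).$$
The constant on the right exceeds $1/(2\beta+1)$, and here $s=\beta$ and $\omega=2$. Proposition 5.5 proves (c) on letting $M\to\infty$.

**(b)** If $\gamma>2\beta$, dropping the spatial term in $I_n$ shows $r_n(t)\ge c_*\rho$, so (b) follows from (c). Now let $\gamma\le2\beta$, so that $b=\rho^{1/\gamma}$. Fix $q_1\in(1,q)$ and put
$$\Lambda_0=\max\{1,(A/L_1)^{1/\beta},(A/L_2)^{1/\gamma}\}.$$

Call $\mathsf p=(t',x')$ a *peak* if $t'\in J$ and $c/2\le a(\mathsf p)\le A$. Its tent and its energy after time $t$ are
$$\Theta_{\mathsf p}=\big(a(\mathsf p)\rho-d(\cdot,\mathsf p)\big)_+,\qquad\mathcal E_t(\mathsf p)=\frac n{\log n}\int_t^1\Theta_{\mathsf p}(u,Z_u)^2du .$$
The tent is supported in the box $|t-t'|\le\Lambda_0h$, $|x-x'|\le\Lambda_0b$. Where it is positive, $\log(v/\vartheta_0)$ has constant sign and modulus at least $\Theta_{\mathsf p}$.

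Under $\mathbb P_{t_0,x_0}$, describe a peak by the parameter
$$(u',y,a)=\Big(\frac{t'-t_0}h,\ \frac{x'-x_0}{\sqrt h},\ a(\mathsf p)\Big).$$
For $u'\le3\Lambda_0$ and $\Lambda\ge4\Lambda_0$ we have
$$\mathcal E_{t_0}(\mathsf p)=\nu^y(\Theta_{u',a}^2),\qquad\Theta_{u',a}(u,z)=\big(a-L_1|u-u'|^\beta-L_2|z|^\gamma\big)_+ .$$

*Claim 1. Let $\mathcal B$ be the event that some peak with $t'\in[t_0,t_0+3\Lambda_0h]$ has $\mathcal E_{t_0}(\mathsf p)\ge q_1\kappa$. Then $\mathbb P_{t_0,x_0}(\mathcal B\setminus\mathcal A_n)\to0$ uniformly.*

For large $\Lambda$, outside an event of small probability, all such peaks have $|y|\le\Lambda$. The map $(u',y,a)\mapsto\tilde\nu^y(\Theta_{u',a}^2)$ is almost surely continuous. By Lemma 5.3, the energy is therefore asymptotically equicontinuous in the parameter.

The parameters of these peaks form a bounded deterministic set. Choose a $\zeta$-net inside this set, with cardinality bounded independently of $n$. Let $q_2\in(1,q_1)$. For small $\zeta$, outside an event of small probability, $\mathcal B$ implies that some peak in the net has energy at least $q_2\kappa$.

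For each peak in the net take $\Phi=\pm\Theta_{u',a}/\omega$, with the sign of the deviation. Then $\|\Xi\|$ is bounded and
$$\nu^y\big(\Phi\Xi-\tfrac\omega2\Phi^2\big)\ge\frac{\mathcal E_{t_0}(\mathsf p)}{2\omega}-o_{\mathbb P}(1).$$
Since $q_2\kappa/(2\omega)>1/(2s+1)$, Proposition 5.5 and a union bound over the net prove Claim 1.

Call $(t,x)$ an *encounter* if there is a peak $\mathsf p=(t',x')$ with $t\le t'\le t+\Lambda_0h$ and $|x-x'|\le\Lambda_0b$. If $\gamma=2\beta$, we also require that this peak satisfies
$$\frac n{\log n}\int_t^1\Theta_{\mathsf p}(u,x')^2du\ge q_1^2\kappa.\tag{5.18}$$
The set of encounters is closed.

*Claim 2. There is $\pi>0$ such that, for large $n$, every encounter $(t_0,x_0)$ and its peak $\mathsf p$ satisfy $\mathbb P_{t_0,x_0}(\mathcal E_{t_0}(\mathsf p)\ge q_1\kappa)\ge\pi$.*

Pass to a subsequence along which $(u',y,a)$ and $v(t_0,x_0)$ converge. By Lemma 5.3, it suffices to show that $\tilde\nu^y(\Theta_{u',a}^2)>q_1\kappa$ with positive probability at the limiting parameter.

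- If $\gamma<2\beta$, then $y=0$, and $\int\Theta_{u',a}(u,z)^2dz$ is bounded below on an interval starting at $u'$. The increment of local time over this interval has unbounded support.
- If $\gamma=2\beta$, then (5.18) gives $\int_0^\infty\Theta_{u',a}(u,0)^2du\ge q_1^2\kappa$. With positive probability, $\tilde W$ moves quickly to $y$ and then stays close to it.

This proves Claim 2.

Let $\tau_1$ be the first time at which $(t,Z_t)$ is an encounter. Let $\tau_{i+1}$ be the first such time at or after $\tau_i+2\Lambda_0h$. Let $\mathcal B_i$ be the event that $\tau_i<\infty$ and $\mathcal B$ occurs after $\tau_i$.

The event in Claim 2 implies $\mathcal B$ and is decided within time $2\Lambda_0h$. The strong Markov property therefore gives, for every $M$,
$$\mathbb P_\sigma\big(\tau_{M+1}<\infty\text{ and none of }\mathcal B_1,\dots,\mathcal B_M\text{ occurs}\big)\le(1-\pi)^M.\tag{5.19}$$

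Now suppose that $\Omega_n$ occurs, that $T_n=0$, and that $D_\sigma(t')\ge\max(c\rho,q\,r_n(t'))$ for some $t'\in J$. For large $n$, the point $\mathsf p=(t',Z_{t'})$ is a peak with $a(\mathsf p)\rho\ge q_1r_n(t')$. Since $(q_1r-d)_+\ge q_1(r-d)_+$, equation (3.1) gives $\mathcal E_0(\mathsf p)\ge q_1^2\kappa$.

Let $t''\le t'$ be the first time at which the path enters the box of $\mathsf p$. No energy is collected before $t''$, and $\Theta_{\mathsf p}(u,Z_u)\le\Theta_{\mathsf p}(u,Z_{t'})$ for all $u$. So $(t'',Z_{t''})$ is an encounter, including the condition (5.18).

If $\tau_{M+1}=\infty$, then $t''\in[\tau_i,\tau_i+2\Lambda_0h]$ for some $i\le M$. For this $i$ we have $t'\in[\tau_i,\tau_i+3\Lambda_0h]$ and $\mathcal E_{\tau_i}(\mathsf p)=\mathcal E_0(\mathsf p)$. So $\mathcal B_i$ occurs.

By Claim 1, $\mathbb P_\sigma(\mathcal B_i\cap\{T_n=0\})\to0$ uniformly for each $i\le M$. Together with (5.19) this yields
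$$\limsup_n\mathcal R_n(T_n;c,q)\le\limsup_n\mathcal R_n(T_n;A/2,0)+(1-\pi)^M .$$
Let $M\to\infty$ and then $A\to\infty$. ∎
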